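\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BE}{\mathsf{E}}
\newcommand{\BP}{\mathsf{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}

\title{Conditional Monte-Carlo with Many Heavy-Tailed Factors:\\
Sharp Dimension Dependence and an Optimal Attribution Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{Conditional Monte-Carlo (CMC)} estimator of $\BP[X_1+\dots+X_N>x]$ attributes the deviation to the largest factor and integrates that factor out. We determine how its accuracy depends on $N$, in the worst case over thresholds and loadings, and whether another attribution does better. For independent, non-identical factors with tail index $\alpha$, its relative variance is bounded if $\alpha<2$ and has order $N^{\alpha/2-1}(\log N)^{\alpha/2}$ if $\alpha>2$. No attribution improves the latter order. In contrast, its exponential coverage rate has order $N^{1-\alpha}$ for every $\alpha>1$, which is not optimal. Attributing to each factor its share of a truncated sum of squares gives an unbiased estimator whose rate is dimension-free for $\alpha<2$ and has the best possible order $N^{2-\alpha}$ for $\alpha>2$. We also settle the critical indices, find exact variance constants, and characterize the continuous iid laws that admit dimension-free accuracy.
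\end{abstract}

\section{Introduction}

Portfolio losses, insurance claims and aggregate economic shocks are often modeled as sums $S=X_1+\dots+X_N$ of independent heavy-tailed factors. The probability $\mu=\BP[S>x]$ rarely has a closed form, and crude simulation needs about $1/\mu$ samples to estimate it. The standard remedy goes back to \citet{abh} and \citet{ak}. One splits the event according to which factor is largest and integrates that factor out. This is the \textit{Conditional Monte-Carlo (CMC)}, or Asmussen--Kroese, estimator.

For fixed $N$ and $x\to\infty$ the estimator is well understood. \citet{hk} show that its relative error vanishes, \citet{ako} find the speed, and \citet{gr} reduce the variance further. \citet{ck} apply it to non-identical factors. \citet{hjm} obtain vanishing relative error for a related estimator of an infinite series, with a fixed summable sequence of loadings and tail index above two. Our starting point is \citet{ps}, who treat non-identical, real-valued, regularly-varying factors of index $\alpha$ and measure efficiency by coverage probability. In the limit $x\to\infty$ they bound the relative variance by $N^{2\alpha}$. They also show that the average of $n$ replications misses $\mu$ by more than $\kappa\mu$ with a probability that decays in $n$ at exponential rate at least $2\kappa^2N^{-2\alpha}$.

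A market portfolio has many components, and its threshold is not sent to infinity before they are counted. We therefore ask two questions. What is the true price of dimension, in place of $N^{2\alpha}$, when the guarantee must hold at every threshold and for all loadings? And is the largest factor the right one to hold responsible for the deviation?

The efficiency results known to us for many comparable summands concern other methods, namely importance sampling \citep{bl,mjb} and Markov chain Monte-Carlo \citep{gh}. They treat iid summands in the zone where one big jump explains the event. For instance, \citet{mjb} take $\alpha>1$ and thresholds exceeding the mean by $N^{1/(\alpha\wedge2)+\ve}$. We place no restriction on the threshold, and the largest variance turns out to occur outside that range.

The answers involve three sequences, defined for $N\ge3$ by
\begin{equation}\label{table}
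\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccccc}
 &\alpha<1&\alpha=1&1<\alpha<2&\alpha=2&\alpha>2\\ \hline
V_N&1&1&1&\log N\log\log N&N^{\alpha/2-1}(\log N)^{\alpha/2}\\
B_N&1&\log N&N^{\alpha-1}&N&N^{\alpha-1}\\
D_N&1&1&1&\log N\log\log N&N^{\alpha-2}
\end{array}
\end{equation}
The CMC estimator has relative variance $O(V_N)$ and coverage rate at least of order $1/B_N$. We introduce a \textit{quadratic} attribution rule whose coverage rate is at least of order $1/D_N$. Every entry of \eqref{table} that grows with $N$ is sharp, and the lower bounds $V_N$ and $D_N$ hold for every rule that integrates out a bounded number of factors at a time. Thus the largest factor is the right choice for the variance, but not for the coverage rate. For $\alpha>2$ it loses a factor of exactly order $N$. For $1\le\alpha<2$ it makes the rate depend on $N$ when it need not.

Section \ref{sec:general} defines attribution rules and gives a distribution-free bound. Section \ref{sec:rv} contains the main bounds, the new algorithm, and a necessary and sufficient condition for dimension-free accuracy. Section \ref{sec:market} gives exact asymptotics for large portfolios. The proofs and the cost of the algorithm are in the appendices.

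\section{Attribution Rules in a General Factor Model}\label{sec:general}

Throughout, $N\ge3$ and the coordinates of $X=(X_1,\dots,X_N)$ are independent and real-valued, with continuous distribution functions $F_i=1-\bar F_i$. Their sum and maximum are $S$ and $M$. A subscript $-i$ or $-J$ means that the indicated factors are left out. We write $\mu=\BP[S>x]$ and
\[
\nu(t)=\sum_{i=1}^N\BP[X_i>t],\qquad \nu_*(t)=\sum_{i=1}^N\BP[|X_i|>t].
\]

\begin{definition}
An \textit{attribution rule of order $d$} is a family $w$ of measurable functions $w_J:\BR^N\to[0,1]$, indexed by the sets $J\subset\{1,\dots,N\}$ with $0\le|J|\le d$, such that $\sum_Jw_J=1$. It may depend on $N$, $x$ and the $F_i$ in any way. Its estimator is
\[
Z_w=\sum_J\BE\left[w_J(X)1_{[S>x]}\,\middle|\,X_{-J}\right].
\]
\end{definition}

Every $Z_w$ is unbiased for $\mu$. The rule $w_\emptyset=1$ is crude Monte-Carlo. The \textit{maximum rule} puts all weight on the largest factor and gives the CMC estimator
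\begin{equation}\label{cmc}
Z=\sum_{i=1}^N\bar F_i(T_i),\qquad T_i=M_{-i}\vee(x-S_{-i}).
\end{equation}

\begin{definition}
Let $\bar Z_{w,n}$ be the average of $n$ independent copies of $Z_w$. The \textit{relative variance} of $w$ is $\Var(Z_w)/\mu^2$. Its \textit{coverage rate} at precision $\kappa\in(0,1)$ is
\[
r_w(\kappa)=\limsup_{n\to\infty}-\frac1n\log\BP\left[|\bar Z_{w,n}-\mu|>\kappa\mu\right].
\]
For the maximum rule we write $\bar Z_n$ and $r_{\max}$.
\end{definition}

The first result needs no assumption on the tails. It says that $Z$ is dominated in convex order by the crude estimator times an independent exponential variable.

\begin{proposition}\label{prop:cx}
Let $\varphi$ be convex and continuously differentiable on $[0,\infty)$, with $\varphi(0)=0$, and let $\mathcal E$ be standard exponential. Then
\begin{equation}\label{cx}
\BE\varphi(Z)\le\BE\left[\varphi'(\nu(M));S>x\right]\le\mu\,\BE\varphi(\mathcal E).
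\end{equation}
In particular $\BE Z^2\le2\mu$. Moreover $Z\ge\nu(M)$ on $\{S>x\}$, and for every $h\in\BR$,
\begin{equation}\label{split}
\BE Z^2\le2\BP[S>x,\,M\le h]+2\nu(h)\mu .
\end{equation}
\end{proposition}

\section{Power-Tailed Factors}\label{sec:rv}

A bound that holds at every threshold needs a non-asymptotic hypothesis. We use the following substitute for regular variation.

\begin{condition}\label{cond}
For given $\alpha>0$ and $A\ge1$,
\[
\nu_*(t)\le A\lambda^\alpha\nu(\lambda t)\qquad\text{for all }t>0\text{ and }\lambda\ge1.
\]
\end{condition}

\begin{example}
It is enough that each factor satisfies $\BP[|X_i|>t]\le A\lambda^\alpha\bar F_i(\lambda t)$. This inequality is unaffected by positive loadings, and by loadings of either sign when the factor is symmetric. Pareto factors with any scales and any shapes $\alpha_i\le\alpha$ satisfy it with $A=1$. Now let $F$ be a law with $F(-t)=O(\bar F(t))$. The inequality holds for some $A$ if $\bar F(t)\sim at^{-\alpha}$. By Potter's bounds it also holds if $\bar F$ is regularly varying with tail index smaller than $\alpha$.
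\end{example}

The factors need not be centered. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\alpha,A)$ and may change from line to line.

\subsection{CMC Concentration in High Dimension}

\begin{theorem}\label{thm:max}
Under Condition \ref{cond}, for all $x\in\BR$, $n\ge1$ and $\kappa\in(0,1)$,
\[
\frac{\Var(Z)}{\mu^2}\le CV_N,\qquad
\BP\left[|\bar Z_n-\mu|>\kappa\mu\right]\le2\exp\left\{-cn\min\left(\frac{\kappa^2}{V_N},\frac{\kappa}{B_N}\right)\right\}.
\]
\end{theorem}

Here is the intuition behind the second scale. Suppose that $k$ factors share the deviation, each having size about $x/k$. Then $Z$ is about $k^\alpha\mu$, while the probability of this configuration may be only exponentially small in $k$. For $\alpha>1$ the case $k=N$ governs the coverage rate, although it is invisible in the variance.

\subsection{Quadratic Attribution Algorithm}

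In the configuration just described, the sum of squares is $x^2/k$. An estimator that grows like the reciprocal of the sum of squares is therefore inflated only by a factor $k$. This suggests charging each factor with its share of that sum, after suitable truncation.

For $t>0$ let $\tau_t(u)=(-1)\vee(u/t)\wedge1$, and put
\[
Q(t)=\sum_i\BE\tau_t(X_i)^2,\qquad m(t)=t\sum_i\BE\tau_t(X_i).
\]
Both functions are continuous. We have $Q(0+)=N$, while $Q(t)\to0$ and $m(t)/t\to0$ as $t\to\infty$. Hence the \textit{effective threshold}
\begin{equation}\label{y}
y=\min\left\{t>0:\ Q(t)\le\tfrac14,\ \ m(t)+4t\ge x\right\}
\end{equation}
exists, and at least one of the two constraints is an equality at $y$. The algorithm has three steps.
\begin{enumerate}[label=(\roman*)]
\item Let $\sigma(u)=\tau_y(u)1_{[|u|>y/N]}$. Choose a measurable $\psi$ with $\sigma^2\le\psi\le4\sigma^2$, and compute $\hat q=\sum_i\BE\psi(X_i)$.
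\item Draw $X_i\sim F_i$ for each $i$. Set $U=\sum_i\psi(X_i)$ and $U_{-i}=U-\psi(X_i)$.
\item Return
\begin{equation}\label{quad}
\hat Z=\frac{\hat q\,1_{[S>x]}}{\hat q+U}+\sum_{i=1}^N\int_{x-S_{-i}}^\infty\frac{\psi(u)}{\hat q+\psi(u)+U_{-i}}\,F_i(\mathrm du).
\end{equation}
\end{enumerate}
Condition \ref{cond} forces $\nu>0$ everywhere, so $\hat q>0$. The output is the estimator of the order-one rule $w_\emptyset=\hat q/(\hat q+U)$, $w_{\{i\}}=\psi(X_i)/(\hat q+U)$, and is thus unbiased. The freedom in $\psi$ allows a step function, which turns the integrals into short sums (Appendix \ref{app:cost}).

\begin{theorem}\label{thm:quad}
Under Condition \ref{cond}, the quadratic rule $w$ satisfies, for all $x\in\BR$, $n\ge1$ and $\kappa\in(0,1)$,
\[
\BP\left[|\bar Z_{w,n}-\mu|>\kappa\mu\right]\le2\exp\left\{-cn\kappa^2/D_N\right\}.
\]
\end{theorem}

\subsection{Optimality Among All Rules}

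The lower bounds are already attained by iid two-sided Pareto factors.

\begin{theorem}\label{thm:lower}
Let the factors be iid with $\BP[|X_1|>t]=t^{-\alpha}$ for $t\ge1$. Let the sign be independent of $|X_1|$, and positive with probability $1/2$ if $\alpha\ne1$ and $1/3$ if $\alpha=1$. Then Condition \ref{cond} holds with $A=3$. Fix $d\ge1$. For all large $N$ and all $\kappa\in(0,1)$ the following hold, with constants depending only on $(\alpha,d)$.
\begin{enumerate}[label=(\roman*)]
\item At $x=N$, we have $r_{\max}(\kappa)\le C\kappa/B_N$.
\item If $\alpha\ge2$, there is a threshold at which every rule of order $d$ has $r_w(\kappa)\le C\kappa/D_N$.
\item If $\alpha\ge2$, there is a threshold at which every rule of order $d$ has $\Var(Z_w)\ge cV_N\mu^2$.
\end{enumerate}
\end{theorem}

For $\alpha\ge2$ and fixed precision, the quadratic rule therefore has the minimax coverage rate up to a constant. Integrating out several factors jointly brings no further gain in order.

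The next theorem shows that Condition \ref{cond} with $\alpha<2$ is exactly what dimension-free accuracy requires. It assumes no regular variation.

\begin{theorem}\label{thm:iff}
Let the factors be iid with an arbitrary continuous law $F$. The following are equivalent, where $N\ge3$ and $x$ range over all values with $\mu>0$.
\begin{enumerate}[label=(\roman*)]
\item For some $d$, there are rules of order $d$ whose relative variance is bounded in $(N,x)$.
\item The relative variance of the maximum rule is bounded in $(N,x)$.
\item There are rules of order one and a $c>0$ such that $\BP[|\bar Z_{w,n}-\mu|>\kappa\mu]\le2e^{-cn\kappa^2}$ for all $N$, $x$, $n$ and $\kappa\in(0,1)$.
\item $\displaystyle\liminf_{t\to\infty}\ t^2\bar F(t)\big/\BE[X_1^2\wedge t^2]>0$.
\item Condition \ref{cond} holds for some $\alpha<2$ and some $A$.
\end{enumerate}
\end{theorem}

\begin{remark}
For symmetric or nonnegative factors, (iv) is the negation of L\'evy's classical criterion for partial attraction to the normal law. In that case CMC is dimension-free precisely when no subsequence of the sums, however centered and scaled, has a nondegenerate Gaussian limit.
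\end{remark}

\begin{remark}
The lower bounds concern attribution rules, and those on coverage concern sample averages. They do not restrict importance sampling. If unbiasedness is given up, the standard median-of-means device turns the variance bound of Theorem \ref{thm:max} into a rate $c\kappa^2/V_N$.
\end{remark}

\section{Market Portfolios}\label{sec:market}

Consider first the probability that an equally weighted index $S/N$ exceeds a fixed level.

\begin{proposition}\label{prop:index}
Let the factors be iid with $\bar F>0$ everywhere, and let $x=a_0N$ for a fixed $a_0$. There is $C=C(F,a_0)$ such that $r_{\max}(\kappa)\le C\kappa\mu$ for all large $N$ and all $\kappa\in(0,1)$.
\end{proposition}

By Chernoff's bound, crude Monte-Carlo has coverage rate at least $\kappa^2\mu/3$. So for a large index the maximum rule improves the crude rate by a bounded factor only, however small $\mu$ becomes.

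For factors of finite variance we can identify the constants. Let $X_i=\beta_i\phi_i$ with $\beta_i>0$, where the $\phi_i$ are iid with a continuous law and
\begin{equation}\label{market}
\BE\phi_1=0,\quad\BE\phi_1^2=1,\quad\BP[\phi_1>t]\sim at^{-\alpha},\quad\BP[\phi_1<-t]=O(t^{-\alpha}),
\end{equation}
for some $a>0$ and $\alpha>2$. Let $\bar\Phi=1-\Phi$ be the standard normal tail. When $\beta_i=N^{-1/2}$, a theorem of A.~V. Nagaev \citep[see][Theorem 1.9]{n79} states that, as $N\to\infty$,
\begin{equation}\label{nagaev}
\mu\sim\bar\Phi(x)+\nu(x)\qquad\text{uniformly in }x\ge1.
\end{equation}
Part (i) below is the counterpart of this formula for the second moment of the estimator.

\begin{theorem}\label{thm:market}
Assume \eqref{market}, fix $d\ge1$, and let $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\beta_i=N^{-1/2}$, then $\BE Z^2\sim2\bar\Phi(x)+\nu(x)^2$ uniformly in $x\ge1$.
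\item With suprema over all positive loadings and real thresholds, and the infimum over rules of order $d$,
\[
\sup_{\beta,x}\frac{\Var(Z)}{\mu^2}\sim\frac{(\alpha-2)^{\alpha/2}}{2a}\,V_N,\qquad
\sup_{\beta,x}\inf_w\frac{\Var(Z_w)}{\mu^2}\sim\frac{(\alpha-2)^{\alpha/2}}{4a}\,V_N .
\]
Both suprema are asymptotically attained by $\beta_i=N^{-1/2}$ and a threshold $x_N\sim\sqrt{(\alpha-2)\log N}$.
\end{enumerate}
\end{theorem}

Part (i) and \eqref{nagaev} separate three ranges as $x\to\infty$. Below $(1-\ve)x_N$, CMC has twice the variance of crude Monte-Carlo. Between $(1+\ve)x_N$ and $(\sqrt2-\ve)x_N$, one big jump already explains the event, yet the relative variance still diverges. It tends to zero once $x$ exceeds $(\sqrt2+\ve)x_N$. The catastrophe principle alone thus does not make the estimator efficient.

\section{Conclusion}

The price of dimension for CMC consists of a variance scale $V_N$ and a coverage scale $B_N$, both far below $N^{2\alpha}$. The first is caused by Gaussian fluctuations, and no attribution rule avoids it. The second comes from singling out the largest factor, and quadratic attribution lowers it to the optimal order $D_N$. We have not optimized the constants in Theorems \ref{thm:max} and \ref{thm:quad}, and we make no numerical claim for small $N$. It would be interesting to know whether one rule can attain both $V_N$ and $D_N$ for every $\alpha>2$, and what survives under dependence.

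\appendix
\section{Proofs}

We use two standard inequalities. Harris's inequality says that a nondecreasing and a nonincreasing function of independent real variables have nonpositive covariance. Bennett's inequality \citep[Theorem 2.9]{blm} implies that, for independent $W_j\le1/k$ with $\sum_j\BE W_j^2\le v$,
\begin{equation}\label{bennett}
\BP\Big[\sum_j(W_j-\BE W_j)\ge1\Big]\le(ekv)^k .
\end{equation}
Applying exponential bounds to truncated heavy-tailed variables is the method of \citet{fn}.

\subsection{Proof of Proposition \ref{prop:cx}}

Given $X$, the measure $\zeta(\mathrm du)=\sum_i1_{[u>T_i]}F_i(\mathrm du)$ has no atoms, has total mass $Z$, and satisfies $\zeta((u,\infty))\le\nu(u)$. Since $\varphi'$ is nondecreasing,
\[
\varphi(Z)=\int\varphi'\big(\zeta((u,\infty))\big)\,\zeta(\mathrm du)\le\sum_i\int_{T_i}^\infty\varphi'(\nu(u))\,F_i(\mathrm du).
\]
As $T_i$ depends only on $X_{-i}$, the $i$th term has mean $\BE[\varphi'(\nu(X_i));X_i>T_i]$. Up to null sets the events $\{X_i>T_i\}$ partition $\{S>x\}$, and $X_i=M$ on the $i$th one. This gives the first inequality in \eqref{cx}.

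Next, $\BP[M\le t]=\prod_i(1-\bar F_i(t))\le e^{-\nu(t)}$, and $\nu$ is continuous and nonincreasing. So $\nu(M)$ is stochastically smaller than $\mathcal E$. By Harris's inequality,
\[
\BE[\varphi'(\nu(M));S>x]\le\mu\,\BE\varphi'(\nu(M))\le\mu\,\BE\varphi'(\mathcal E)=\mu\,\BE\varphi(\mathcal E).
\]
On $\{S>x\}$ we have $x-S_{-i}<X_i$, so $T_i\le M$ for every $i$, and $Z\ge\nu(M)$.

For \eqref{split}, start from $\BE Z^2\le2\BE[\nu(M);S>x]$. On $\{M>h\}$ use $\nu(M)\le\nu(h)$. If $\BP[M\le h]>0$, the factors remain independent given $M\le h$, and $\BP[M\le t\mid M\le h]\le e^{-(\nu(t)-\nu(h))}$ for $t\le h$. Hence $\BE[\nu(M)\mid M\le h]\le1+\nu(h)$, and Harris's inequality gives
\begin{equation}\label{harris}
\BE[\nu(M);S>x,M\le h]\le(1+\nu(h))\,\BP[S>x,M\le h].
\end{equation}
Adding the two parts proves \eqref{split}.\qed

\subsection{Proof of Theorem \ref{thm:max}}

We begin with three lemmas, which are also used for Theorem \ref{thm:quad}.

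\begin{lemma}\label{lem:bern}
Let $R\ge0$ satisfy $\BE R=1$ and $\BE[R^2e^{R/b}]\le v$. Then the average of $n$ independent copies satisfies $\BP[|\bar R_n-1|>\kappa]\le2\exp\{-\frac n2\min(\kappa^2/v,\kappa/b)\}$.
\end{lemma}

\begin{proof}
From $e^s\le1+s+\frac12s^2e^{s\vee0}$ we get $\BE e^{\theta(R-1)}\le e^{\theta^2v/2}$ for all real $\theta\le1/b$. Apply Chernoff's bound with $|\theta|=\min(\kappa/v,1/b)$.
\end{proof}

With $y$ as in \eqref{y}, put $q=Q(y)$ and $\ell=\sum_i\BE|\tau_y(X_i)|$. Then $\nu_*(y)\le q\le\ell$ and $q\le1/4$. If $q<1/4$, then $x=m(y)+4y$. For real $k\ge1$ define
\[
\Omega_k=\bigcup_i\{M_{-i}\le y/k,\ S_{-i}>x-y\}.
\]

\begin{lemma}\label{lem:scale}
For arbitrary continuous factors:
\begin{enumerate}[label=(\alph*)]
\item $\mu\ge\nu(6y)/2$.
\item If $q<1/4$, then $\BP[\Omega_k]\le(ekq)^k$.
\item If $\ell<1/4$, then $\BP[\Omega_k]\le e^{-k}$, and $\Omega_k$ is empty for $k\ge N$.
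\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $i$, consider the event that $X_i>6y$, that $|X_j|\le y$ for all $j\ne i$, and that $\sum_{j\ne i}(\tau_y(X_j)-\BE\tau_y(X_j))\ge-1$. These $N$ events are disjoint. On the $i$th one, $S_{-i}\ge m(y)-2y$, so $S>m(y)+4y\ge x$. By independence and Chebyshev's inequality, its probability is at least $\bar F_i(6y)(1-\nu_*(y)-q)\ge\bar F_i(6y)/2$.

(b) Let $W_j=\tau_y(X_j)\wedge(1/k)$. Then $\sum_j\BE W_j\le m(y)/y$ and $\sum_j\BE W_j^2\le q$. On the $i$th event of $\Omega_k$ we have $W_j\ge X_j/y$ for $j\ne i$, so
\begin{equation}\label{Wsum}
\sum_{j\ne i}W_j>x/y-1=m(y)/y+3 .
\end{equation}
Since $W_i\ge-1$, the claim follows from \eqref{bennett}.

(c) Here $q<1/4$ and $|m(y)|/y<1/4$, so \eqref{Wsum} gives $\sum_jW_j^+>2$ on $\Omega_k$. This is impossible if $k\ge N$. For any $k$, we have $0\le kW_j^+\le1$, and therefore
\[
\BP[\Omega_k]\le e^{-2k}\prod_j\BE e^{kW_j^+}\le\exp\{-2k+(e-1)k\ell\}\le e^{-k}.\qedhere
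\]
\end{proof}

Part (a) and Condition \ref{cond} give, with $C_0=2A6^\alpha$,
\begin{equation}\label{tail}
\nu_*(uy)\le\min(N,\,C_0\mu u^{-\alpha}),\qquad0<u\le1 .
\end{equation}
Let $K$ equal $1$, $\log N$ or $N^{\alpha/2-1}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Put $\Lambda=\log(eK)$ and $\gamma=\alpha\vee2$.

\begin{lemma}\label{lem:mom}
Under Condition \ref{cond}:
\begin{enumerate}[label=(\alph*)]
\item If $\ell\ge1/4$, then $\mu\ge c/B_N$.
\item We have $\mu\ge cq$ if $\alpha<2$, $\ \mu\ge c\min(q/K,q^2)$ if $\alpha=2$, and $\mu\ge cq^{\alpha/2}/K$ if $\alpha>2$. In all cases $\mu\ge cq^\gamma/K$.
\item If $q\ge c_1/\Lambda$, then $\mu\ge c/V_N$, where $c$ may also depend on $c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integral $\int_0^1pu^{p-1}\nu_*(uy)\,\mathrm du$ equals $\ell$ for $p=1$ and $q$ for $p=2$. Split it at $u=(\mu/N)^{1/\alpha}$ and use \eqref{tail}. According as $\alpha<p$, $\alpha=p$ or $\alpha>p$, it is at most
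\[
C\mu,\qquad C\mu\log(N/\mu)\le C(\mu\log N+\sqrt\mu),\qquad\text{or}\qquad CN^{1-p/\alpha}\mu^{p/\alpha}.
\]
Taking $p=1$ gives (a), and $p=2$ gives (b). Part (c) follows from (b).
\end{proof}

\begin{proof}[Proof of the theorem]
Let $R=Z/\mu$. By Lemma \ref{lem:bern} it suffices to show that
\begin{equation}\label{goal}
\BE\left[R^2e^{cR/B_N}\right]\le CV_N .
\end{equation}
Outside $\Omega_k$, every $T_i$ is at least $y/k$. By \eqref{tail},
\begin{equation}\label{off}
R\le\nu(y/k)/\mu\le C_0k^\alpha\qquad\text{outside }\Omega_k .
\end{equation}

We first check that $\BE e^{cR/B_N}\le C$. If $\ell\ge1/4$, then $\mu\ge c/B_N$, and \eqref{cx} gives $\BE e^{Z/2}\le1+\mu\le2$. If $\ell<1/4$, use \eqref{off} and Lemma \ref{lem:scale}(c). Since $k\ge k^\alpha/B_N$ for $1\le k\le N$, they give $\BP[R>C_0z]\le e^{-z/B_N}$ for all $z\ge1$. The bound follows in both cases.

Now set $k=16\gamma\Lambda$. Suppose that $q\ge1/(e^2k)$. Then $\mu\ge c/V_N\ge c/B_N$ by Lemma \ref{lem:mom}(c). By \eqref{cx}, $\BE[R^2e^{Z/2}]\le16/\mu\le CV_N$, which implies \eqref{goal}.

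Suppose instead that $q<1/(e^2k)$. Then $q<1/4$, $ekq<1/e$ and $k/2\ge8\gamma$. Using Lemma \ref{lem:scale}(b), then $k\le C\sqrt K$, and then Lemma \ref{lem:mom}(b),
\[
\BP[\Omega_k]\le e^{-k/2}(ekq)^{8\gamma}=(kq/K)^{8\gamma}\le C(q^\gamma/K)^8\le C\mu^8 .
\]
Also $\BE Z^8\le8!$ by \eqref{cx}. So \eqref{off} and the Cauchy--Schwarz inequality give
\[
\BE R^4\le(C_0k^\alpha)^4+\mu^{-4}\big(\BE Z^8\cdot\BP[\Omega_k]\big)^{1/2}\le C\Lambda^{4\alpha}.
\]
Combine this with the exponential moment above by Cauchy--Schwarz, after halving $c$. The left side of \eqref{goal} is then at most $C\Lambda^{2\alpha}\le CK\le CV_N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quad}}

The main step is a tail bound for $\hat Z$ that does not use Condition \ref{cond}. The argument is in the spirit of exponential inequalities for self-normalized sums \citep{pls}, and uses the polynomial $1+v+v^2/2$ as in \citet{catoni}.

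\begin{lemma}\label{lem:self}
We always have $\hat Z\le2$. If $q<1/4$, then $\BP[\hat Z>2\hat qz]\le2e^{-z/4}$ for all $z>0$. Also $\{\hat Z>2\hat qk^2\}\subset\Omega_k$ for $1\le k\le N$.
\end{lemma}

\begin{proof}
The first term of \eqref{quad} is at most $1$, and the $i$th integral is at most $\BE\psi(X_i)/\hat q$. So $\hat Z\le2$. For $z\ge1$ let
\[
\Gamma_z=\bigcup_i\{U_{-i}<1/z,\ S_{-i}>x-y\}.
\]
We claim that $\hat Z\le2\hat qz$ outside $\Gamma_z$. Note that $\psi(u)<1$ implies $|u|<y$. If $S>x$ and $U<1/z$, then $|X_1|<y$, so $\Gamma_z$ occurs. Outside $\Gamma_z$, the first term of \eqref{quad} is therefore at most $\hat qz$. For each $i$, either $U_{-i}\ge1/z$ and the $i$th integral is at most $z\BE\psi(X_i)$, or $x-S_{-i}\ge y$ and it is at most $\bar F_i(y)\le\BE\psi(X_i)$. Summing over $i$ proves the claim.

If $1\le k\le N$ and $U_{-i}<k^{-2}$, then $|X_j|\le y/k$ for all $j\ne i$. So $\Gamma_{k^2}\subset\Omega_k$, which gives the last assertion.

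The tail bound is trivial if $z<1$ or $z\ge1/\hat q$. Let $1\le z<1/\hat q$ and $Y_j=\sigma(X_j)$. Since $|\sigma-\tau_y|\le1/N$, we have $\sum_j\BE Y_j\le m(y)/y+1$. On the $i$th event of $\Gamma_z$, all $X_j$ with $j\ne i$ lie in $(-y,y)$, and so
\[
\sum_{j\ne i}Y_j\ge\frac{S_{-i}}y-1>\frac{m(y)}y+2\ge\sum_j\BE Y_j+1,\qquad\sum_{j\ne i}Y_j^2<\frac1z .
\]
Let $f(v)=1+v+v^2/2$. Then $f\ge1/2$ on $\BR$. Also $f(v)\ge e^{v-v^2/2}$, because $\log f(v)-v+v^2/2$ vanishes at $0$ and has derivative $v(2+v+v^2)/(2f(v))$, which has the sign of $v$. Use the first bound for the index $i$ and the second for the others. For $\theta>0$ this gives, on $\Gamma_z$,
\[
\prod_jf(\theta Y_j)\ge\frac12\exp\Big\{\theta\sum_j\BE Y_j+\theta-\frac{\theta^2}{2z}\Big\}.
\]
By independence, the product has mean at most $\exp\{\theta\sum_j\BE Y_j+\theta^2\hat q/2\}$. Since $\hat q<1/z$, Markov's inequality with $\theta=z/2$ gives $\BP[\Gamma_z]\le2e^{-z/4}$.
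\end{proof}

\begin{proof}[Proof of the theorem]
Let $R=\hat Z/\mu$. By Lemma \ref{lem:bern} it suffices to find $b\le CD_N$ with $\BE[R^2e^{R/b}]\le Cb$. If $q=1/4$, Lemma \ref{lem:mom}(b) gives $R\le2/\mu\le CK\le CD_N$, and $b=2/\mu$ works.

Let $q<1/4$ and $L=1\vee(8\hat q/\mu)$. Lemma \ref{lem:self} gives $\BP[R>Lz]\le2e^{-z}$ for $z>0$. For $b\ge4L$ it follows that
\[
\BE[R^2e^{R/b}]\le eb+\big(\BE[R^4e^{2R/b}]\,\BP[R>b]\big)^{1/2}\le eb+CL^2\,\BP[R>b]^{1/2}.
\]
So we need a $b$ with
\begin{equation}\label{needb}
4L\le b\le CD_N\qquad\text{and}\qquad\BP[R>b]\le CL^{-2}.
\end{equation}
By \eqref{tail},
\[
\hat q\le4\int_0^12u\,\nu_*\big(y(u\vee N^{-1})\big)\,\mathrm du\le C\mu\Big(N^{\alpha-2}+\int_{1/N}^1u^{1-\alpha}\,\mathrm du\Big).
\]
Thus $L$ is at most $C$, $C\log N$ or $CN^{\alpha-2}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$.

The choice $b=4L\log(eL)$ satisfies \eqref{needb} whenever $L\log(eL)\le CD_N$. This covers $\alpha\le2$, and also $N\le4\alpha$. It covers $\alpha>2$ with $q\ge N^{-1/2}$ as well, because then $\hat q\le4q$ and Lemma \ref{lem:mom}(b) give
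\[
L\le C(N/q)^{\alpha/2-1}\le CN^{3(\alpha-2)/4}.
\]
In the remaining case, $\alpha>2$, $N>4\alpha$ and $q<N^{-1/2}$. Take $k=4\alpha$ and $b=k^2L$. By Lemmas \ref{lem:self} and \ref{lem:scale}(b),
\[
\BP[R>b]\le\BP[\Omega_k]\le(ek)^kN^{-2\alpha}\le CL^{-2},
\]
so \eqref{needb} holds again.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:index} and Theorem \ref{thm:lower}}

We identify events with subsets of $\BR^N$.

\begin{lemma}\label{lem:low}
Let $w$ be a rule of order $d$, and let $\BP[G]>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $H\subset\{S>x\}$ and let $I$ be an interval. Suppose that replacing at most $d$ coordinates of a point of $H$ by values in $I$ always gives a point of $G$. Then $\BE[Z_w;G]\ge\BP[H]\min_i\BP[X_i\in I]^d$.
\item $\BE Z_w^2\ge\BE[Z_w;G]^2/\BP[G]$.
\item If $z=\BE[Z_w\mid G]>(1+\kappa)\mu$ and $\ve=\kappa\mu/(z-\mu)$, then
\[
r_w(\kappa)\le\min\left\{\ve\log(1/\BP[G]),\ \ve^2/\BP[G]\right\}.
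\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\BE[Z_w;G]=\sum_J\BE\big[w_J(X)1_{[S>x]}\BP[G\mid X_{-J}]\big]$. On $H$, each of these conditional probabilities is at least $\min_i\BP[X_i\in I]^d$, and the weights add up to one. Part (b) is the Cauchy--Schwarz inequality.

(c) For $\ve<\ve'<1$ let $\BP'=(1-\ve')\BP+\ve'\BP[\,\cdot\mid G]$. Under $\BP'$ the mean of $Z_w$ exceeds $(1+\kappa)\mu$. The change of measure in the lower bound of Cram\'er's theorem therefore bounds $r_w(\kappa)$ by the relative entropy of $\BP'$ with respect to $\BP$. By convexity, this entropy is at most $\ve'\log(1/\BP[G])$. It is also at most the $\chi^2$ divergence, which equals $\ve'^2(1/\BP[G]-1)$. Let $\ve'\downarrow\ve$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:index}]
Choose $a_1>a_0$ with $\pi=F(a_1)-F(a_0)>0$, and let $G=(a_0,a_1)^N$. On $G$ we have $S>x$, so $Z\ge\nu(M)\ge N\bar F(a_1)$ by Proposition \ref{prop:cx}. For large $N$, Lemma \ref{lem:low}(c) applies with $\ve\le C\kappa\mu/N$ and $\log(1/\BP[G])=N\log(1/\pi)$.
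\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Condition \ref{cond} follows from $1\wedge t^{-\alpha}\le\lambda^\alpha(1\wedge(\lambda t)^{-\alpha})$.

\textit{Part (i).} By Proposition \ref{prop:index} it suffices to show that $\BP[S>N]\le C/B_N$. This is trivial for $\alpha<1$.

For $\alpha=1$, let $t=N\log N$. Then $m(t)=-N(1+\log t)/3\le-t/3$ and $Q(t)\le2N/t$. Chebyshev's inequality gives $\BP[S>0]\le\nu_*(t)+9Q(t)\le19/\log N$.

For $\alpha>1$, apply \eqref{bennett} to the centered variables $\tau_{N/k}(X_j)/k$. This gives
\[
\BP[S>N]\le\nu(N/k)+(ekQ(N))^k .
\]
For $1<s<\alpha\wedge2$ we have $Q(N)\le N^{1-s}\BE|X_1|^s$. A large fixed $k$ then yields $\BP[S>N]\le CN^{1-\alpha}$.

\textit{Parts (ii) and (iii) for $\alpha>2$.} Take $x=N$, $I=(1,2)$ and $G=H=I^N$. Lemma \ref{lem:low}(a) gives $\BE[Z_w\mid G]\ge c$. Since $\mu\le CN^{1-\alpha}$, Lemma \ref{lem:low}(c) gives $r_w(\kappa)\le C\kappa\mu N\le C\kappa N^{2-\alpha}$. After rescaling, (iii) is the equal-loadings lower bound of Theorem \ref{thm:market}(ii), whose proof below does not use the present theorem.

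\textit{Parts (ii) and (iii) for $\alpha=2$.} We use the nonuniform Berry--Esseen bound of \citet{n65}. For a sum of $N$ centered iid variables $Y_i$ with total variance $s_0^2$, it gives
\[
\Big|\BP\Big[\sum_iY_i>v\Big]-\bar\Phi(v/s_0)\Big|\le CN\,\BE|Y_1|^3/v^3,\qquad v>0.
\]
Put $s=\sqrt{N\log N}$, $u=\sqrt{2\log\log N}$, $h=s/u$ and $\bar h=su$, so that $\bar h^2=2NV_N$. Let $M_*=\max_i|X_i|$ and $t\in\{h,\bar h\}$. Given $M_*\le t$, the factors are iid and symmetric, with third absolute moment at most $2t$. Their sum has variance
\[
\frac{2N\log t}{1-t^{-2}}=s^2\Big(1+O\Big(\frac{\log\log N}{\log N}\Big)\Big)=s^2\big(1+o(u^{-2})\big).
\]
Hence, uniformly for $\bar h/2\le v\le2\bar h$,
\begin{equation}\label{crit}
\BP[S>v\mid M_*\le t]=(1+o(1))\,\bar\Phi(v/s)+O(1/V_N).
\end{equation}
Define $x$ by $\bar\Phi(x/s)=C_1/V_N$, where $C_1$ exceeds twice the constant implicit in \eqref{crit}. Then $x\sim\bar h$. Let $I=[-h,h]$ and
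\[
H=\{S>x,\ M_*\le h\},\qquad G=\{S>x-2dh,\ M_*\le h\}.
\]
We have $\BP[M_*>h]\to0$ and $\BP[M_*>\bar h]\le1/(2V_N)$. Also $\bar\Phi((x-2dh)/s)\le C\bar\Phi(x/s)$, because $xh/s^2$ is bounded. By \eqref{crit}, each of $\mu$, $\BP[H]$ and $\BP[G]$ lies between $c/V_N$ and $C/V_N$. Lemma \ref{lem:low}(a) now gives $\BE[Z_w\mid G]\ge c$. Part (b) of that lemma gives $\BE Z_w^2\ge cV_N\mu^2$, which proves (iii). Part (c), with $\ve\le C\kappa/V_N$, gives $r_w(\kappa)\le C\kappa^2/V_N$. This proves (ii), since $D_N=V_N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iff}}

Write $Q_1(t)=\BE\tau_t(X_1)^2$, so that (iv) reads $\liminf\bar F(t)/Q_1(t)>0$.

\textit{(iv) implies (v).} Under (iv), $\bar F>0$ everywhere, and there is $A>1$ with $Q_1\le A\bar F$ on $(0,\infty)$. Then
\[
(t^2Q_1(t))'=2t\,\BP[|X_1|>t]\ge(2/A)\,tQ_1(t).
\]
So $t^\alpha Q_1(t)$ is nondecreasing for $\alpha=2-2/A$. For $\lambda\ge1$ this gives
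\[
\BP[|X_1|>t]\le Q_1(t)\le\lambda^\alpha Q_1(\lambda t)\le A\lambda^\alpha\bar F(\lambda t).
\]

\textit{(v) implies (ii) and (iii)}, by Theorems \ref{thm:max} and \ref{thm:quad}.

\textit{Each of (ii) and (iii) implies (i).} This is clear for (ii). Under (iii), let $s^2>0$ be the relative variance and take $\kappa=u/\sqrt n$. The central limit theorem gives $\bar\Phi(u/s)\le e^{-cu^2}$ for all $u>0$, and hence $s^2\le1/(2c)$.

\textit{(i) implies (iv).} Here constants depend on $F$ and $d$. Let $\tilde X$ be the difference of two independent copies of $X_1$. The concentration inequality of \citet{esseen} states that
\[
\sup_v\BP[v\le S\le v+t]\le C\big(N\,\BE\tau_t(\tilde X)^2\big)^{-1/2}.
\]
If $m_0$ is a median of $F$, weak symmetrization gives $\BE[\tilde X^2\wedge t^2]\ge\frac12\BE[(X_1-m_0)^2\wedge t^2]$. For $t\ge1$ the right side is bounded away from zero, and $X_1^2\wedge t^2\le2((X_1-m_0)^2\wedge t^2)+2m_0^2$. So $\BE\tau_t(\tilde X)^2\ge cQ_1(t)$ for $t\ge1$.

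Suppose that (iv) fails, and let $t\to\infty$ along a sequence on which $\bar F(t)/Q_1(t)\to0$. Fix $L>1$ and take $N=\lceil L^2/Q_1(t)\rceil$, so that $N\to\infty$ and $\nu(t)\to0$. Since $S$ has a continuous law, we may choose $x$ with $\mu=1/L$. Let
\[
I=[-t,t],\qquad H=\{S>x,\ M\le t\},\qquad G=\{S>x-2dt\}.
\]
Then $\BP[H]\to1/L$ and $\BP[X_1\in I]\to1$, while Esseen's inequality gives $\BP[G]\le C/L$. By Lemma \ref{lem:low}(a) and (b), all rules of order $d$ satisfy $\BE Z_w^2/\mu^2\ge(1-o(1))L/C$. As $L$ is arbitrary, (i) fails.\qed

\subsection{Proof of Theorem \ref{thm:market}}

Here constants depend on the law of $\phi_1$. By scaling, assume that $\sum_i\beta_i^2=1$. Put $\rho=\sum_i\beta_i^\alpha$ and $p=\rho x^{-\alpha}$. Then $N^{1-\alpha/2}\le\rho\le1$. We have $\nu(t)\le C\rho t^{-\alpha}$ for all $t>0$, and $\nu(x)\sim ap$ as $x\to\infty$, uniformly in $N$ and $\beta$. We need two estimates of classical type for truncated sums, and include their proofs.

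\begin{lemma}\label{lem:fn}
For $\delta>0$ and $x\ge1$,
\[
\BP[S>x,\ M\le x/12]\le C_\delta\left(\exp\{-e^{-\delta}x^2/2\}+p^3\right).
\]
The same bound holds for $(S_{-i},M_{-i})$.
\end{lemma}

\begin{proof}
We may assume that $p<1$. Let $Y_j=X_j\wedge(x/12)$ and $\theta=\min\{e^{-\delta}x,\ 6x^{-1}\log(1/p)\}$. Then $\BE Y_j\le0$ and $e^{\theta Y_j}\le p^{-1/2}$. The function $e^v-1-v$ is at most $e^\delta v^2/2$ for $v\le\delta$, and at most $e^v$ for $v>\delta$. So, summing over any set of indices,
\[
\sum_j\log\BE e^{\theta Y_j}\le e^\delta\theta^2/2+p^{-1/2}\nu(\delta/\theta)\le\theta x/2+C_\delta\,p^{1/2}\log^\alpha(1/p).
\]
The last term is bounded. Chernoff's bound gives $C_\delta e^{-\theta x/2}$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:cramer}
Let $\beta_i=N^{-1/2}$. Let $h=h_N>0$ be bounded by a negative power of $N$, with $\nu(h)\to z\in[0,\infty)$. For fixed $D$, uniformly in $1\le x\le D\sqrt{\log N}$,
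\[
\BP[S>x,\ M\le h]\sim e^{-z}\bar\Phi(x).
\]
\end{lemma}

\begin{proof}
Let $\epsilon_N$ denote any term that is $O(N^{-c})$ for some $c>0$, uniformly in $x$. Fix $2<s<\alpha\wedge3$. Then $N\BE|X_1|^s=\epsilon_N$, and $N\BE[X_1^j;X_1>h]=O(h^j\nu(h))=\epsilon_N$ for $j=1,2$. For large $N$ we have $xh\le1$. For $v\le1$ and $j=0,1,2$, the Taylor polynomial of $e^v$ of degree $2-j$ has error at most $C|v|^{s-j}$. Hence $m_j=\BE[X_1^je^{xX_1};X_1\le h]$ satisfies
\[
Nm_0=N-\nu(h)+x^2/2+\epsilon_N,\qquad Nm_1=x+\epsilon_N,\qquad Nm_2=1+\epsilon_N .
\]
Under $\tilde\BP$, let the factors be iid with law $m_0^{-1}e^{xu}1_{[u\le h]}F_1(\mathrm du)$. Then $S$ has mean $x+\epsilon_N$ and variance $1+\epsilon_N$, and $N\tilde\BE|X_1|^s=\epsilon_N$. The Berry--Esseen theorem for moments of order $s$ gives $\sup_v|\tilde\BP[S-x\le v]-\Phi(v)|=\epsilon_N$. Since $v\mapsto e^{-xv}1_{[v>0]}$ has total variation $2$,
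\[
\BP[S>x,M\le h]=m_0^Ne^{-x^2}\,\tilde\BE\big[e^{-x(S-x)};S>x\big]=(1+o(1))\,e^{-z-x^2/2}\big(e^{x^2/2}\bar\Phi(x)+\epsilon_N\big).
\]
The error is negligible, because $e^{x^2/2}\bar\Phi(x)\ge c/x$.
\end{proof}

For equal loadings put $h_0=N^{-(\alpha-2)/(4\alpha)}$, so that $\nu(h_0)=O(N^{-(\alpha-2)/4})$. Fix $D=2\sqrt\alpha$. Then $e^{-x^2/4}=o(\nu(x)^2)$ uniformly in $x>D\sqrt{\log N}$.

\begin{proof}[Proof of part (i)]
It suffices to consider sequences $x=x(N)\ge1$. Passing to subsequences, we may assume that $x$ is bounded or tends to infinity, and that it stays on one side of $D\sqrt{\log N}$.

\textit{Upper bound.} If $x$ is bounded, then $\BE Z^2\le2\mu\sim2\bar\Phi(x)$. Let $x\to\infty$. We claim that, for a small fixed $\eta\le1/24$,
\begin{equation}\label{g}
g:=\BP[S>x,\ M\le\eta x]\le(1+o(1))\,\bar\Phi(x)+o(\nu(x)^2).
\end{equation}
For $x>D\sqrt{\log N}$ this follows from Lemma \ref{lem:fn} with $\delta=\log2$. Otherwise, write
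\[
g\le\BP[S>x,M\le h_0]+\nu(h_0)\,\BP[S_{-1}>(1-\eta)x,\ M_{-1}\le\eta x].
\]
The first term is $(1+o(1))\bar\Phi(x)$ by Lemma \ref{lem:cramer}. By Lemma \ref{lem:fn}, the second is at most
\[
C_\delta N^{-(\alpha-2)/4}\big(\exp\{-e^{-\delta}(1-\eta)^2x^2/2\}+p^3\big).
\]
Choose $\delta$ and $\eta$ so that $(1-e^{-\delta}(1-\eta)^2)D^2/2<(\alpha-2)/4$. This expression is then $o(\bar\Phi(x))+o(\nu(x)^2)$, and \eqref{g} follows.

Fix $\ve\in(0,1/2)$, and split $\BE Z^2\le2\BE[\nu(M);S>x]$ at $M=\eta x$ and $M=(1-\ve)x$. In the lowest range use \eqref{harris}. In the middle range, some $i$ has $X_i>\eta x$ and $S_{-i}>\ve x$, which has probability at most $\nu(\eta x)/(\ve x)^2$. In the top range use
\[
\BE[\nu(M);M>t]\le\sum_i\int_t^\infty\nu(u)\,F_i(\mathrm du)=\nu(t)^2/2.
\]
Altogether,
\begin{align*}
\BE Z^2&\le2(1+\nu(\eta x))g+\frac{2\nu(\eta x)^2}{(\ve x)^2}+\nu((1-\ve)x)^2\\
&\le(2+o(1))\,\bar\Phi(x)+\big((1-\ve)^{-2\alpha}+o(1)\big)\nu(x)^2 .
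\end{align*}
Now let $\ve\downarrow0$.

\textit{Lower bound.} For $x>D\sqrt{\log N}$, use $\BE Z^2\ge\mu^2$ and \eqref{nagaev}. Otherwise, for fixed $z>0$ choose $t_z$ with $\nu(t_z)=z$. It has order $N^{1/\alpha-1/2}$, so Lemma \ref{lem:cramer} gives
\[
\BP[S>x,\ \nu(M)\ge z]\ge\BP[S>x,\ M\le t_z]\sim e^{-z}\bar\Phi(x).
\]
By Fatou's lemma, for each $\ve\ge0$,
\[
\BE[(\nu(M)-\ve)_+^2;S>x]=\int_\ve^\infty2(z-\ve)\,\BP[S>x,\nu(M)\ge z]\,\mathrm dz\ge(2e^{-\ve}-o(1))\,\bar\Phi(x).
\]
Recall that $Z\ge\nu(M)$ on $\{S>x\}$. If $x$ is bounded, take $\ve=0$ and note that $\nu(x)\to0$. If $x\to\infty$, fix $\ve>0$. Eventually $\mu\le\ve$, and so
\[
\BE Z^2=\mu^2+\BE(Z-\mu)^2\ge(1-o(1))\,\nu(x)^2+(2e^{-\ve}-o(1))\,\bar\Phi(x).
\]
Letting $\ve\downarrow0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $c_*=(\alpha-2)^{\alpha/2}/a$. Since $V_N\to\infty$, we may work with second moments instead of variances.

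\textit{Lower bounds.} Take equal loadings. By continuity there is $x_N\sim\sqrt{(\alpha-2)\log N}$ with $\bar\Phi(x_N)=\nu(x_N)$. At this threshold $\mu\sim2\nu(x_N)$ and $1/\nu(x_N)\sim c_*V_N$. Part (i) gives $\BE Z^2/\mu^2\sim c_*V_N/2$. For a general rule, let $I=[-h_0,h_0]$ and
\[
H=\{S>x_N,\ M\le h_0\},\qquad G=\{S>x_N-2dh_0,\ M\le h_0\}.
\]
Then $\BP[X_1\in I]\to1$, and Lemma \ref{lem:cramer} gives $\BP[H]\sim\BP[G]\sim\bar\Phi(x_N)$. By Lemma \ref{lem:low}(a) and (b), $\BE Z_w^2/\mu^2\ge(1-o(1))c_*V_N/4$, uniformly in $w$.

\textit{Upper bounds.} Let the loadings be arbitrary. For $x\ge1$ put $h=x/12$, $g=\BP[S>x,M\le h]$ and $\pi=\mu-g$. Consider the rule that follows the maximum rule when $M>h$ and has $w_\emptyset=1$ otherwise. Splitting at a level of the maximum is borrowed from \citet{juneja} and \citet{mjb}. The estimator is
\[
Z^\circ=1_{[S>x,\,M\le h]}+\sum_i\bar F_i(T_i\vee h).
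\]
The sum is at most $\nu(h)$ and has mean $\pi$. Together with \eqref{split}, this gives
\begin{equation}\label{two}
\BE(Z^\circ)^2\le g+2\nu(h)\mu,\qquad\BE Z^2\le2g+2\nu(h)\mu .
\end{equation}

For $\ve>0$, the events $\{X_i>(1+\ve)x,\ M_{-i}\le x,\ S_{-i}>-\ve x\}$ are disjoint. Chebyshev's inequality therefore gives $\pi\ge\nu((1+\ve)x)(1-x^{-2}-(\ve x)^{-2})$. Hence for each $\delta>0$ there is $x_0\ge1$, independent of $N$ and $\beta$, such that $\pi\ge e^{-\delta}ap$ for all $x\ge x_0$.

If $x\le x_0$, monotonicity in $x$ gives $\mu\ge c_\delta N^{1-\alpha/2}$. Both $Z$ and the crude estimator then have relative second moment at most $2/\mu=o(V_N)$.

If $x\ge x_0$, then $\nu(h)/\mu\le C_\delta$, and by \eqref{two} it remains to bound $g/\mu^2$. Let $x_1=e^\delta\sqrt{(\alpha-2)\log N}$. For $x_0\le x\le x_1$,
\[
\frac g{(g+\pi)^2}\le\frac1{4\pi}\le e^{(\alpha+1)\delta}\,\frac{c_*V_N}4 .
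\]
For $x>x_1$, Lemma \ref{lem:fn} gives
\[
\frac g{\pi^2}\le C_\delta\left(N^{\alpha-2}x^{2\alpha}\exp\{-e^{-\delta}x^2/2\}+1\right).
\]
For large $N$ the right side decreases on $[x_1,\infty)$. Its value at $x_1$ is
\[
O\big(N^{(\alpha/2-1)(2-e^\delta)}(\log N)^\alpha+1\big)=o(V_N).
\]
Since $\delta$ is arbitrary, both upper bounds follow.
\end{proof}

\section{Algorithm Complexity}\label{app:cost}

One replication of \eqref{cmc} takes $O(N)$ operations, counting a draw from $F_i$ or an evaluation of $F_i$ as one. For the quadratic rule, choose $\psi(u)=4^{-j}$ when $2^{-j-1}<|\sigma(u)|\le2^{-j}$, and $\psi(u)=0$ when $\sigma(u)=0$. This function has $O(\log N)$ steps. Once the $F_i$ are tabulated at the step points, a replication of \eqref{quad} takes $N$ draws, $N$ evaluations of distribution functions and $O(N\log N)$ arithmetic operations.

The scale $y$ is computed once, from truncated first and second moments of the factors. The proofs use only that both constraints in \eqref{y} hold at $y$, one of them with equality. Such a point is found by solving $Q(t)=1/4$ and, if the second constraint fails there, solving $m(t)+4t=x$ to the right of that root.

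\end{document}
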